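# A PRODUCT THEOREM FOR CLOSED CONVEX RELATIONS

Claude

*Autonomous unpublished manuscript*

A closed convex relation from a Fréchet space into a barreled space is open throughout the core of its range. We show that the same hypotheses give more: over that core, the graph is a topological product of the core with a single inverse image. No separability, compactness or interiority is required of the inverse images. We first state the theorem and settle the locally compact case, then treat the remaining case, and finish with consequences and with examples marking the limits of the result.

## 1. THE PRODUCT THEOREM

### 1.1 Motivation

Let $H:X\to Y$ be a relation with convex graph $\operatorname{Gr}H$ and range $R(H)$, and consider the perturbed program

$$p(y)=\inf\{f(x)\mid y\in H(x)\}.\tag{1.1}$$

Its feasible set is $H^{-1}(y)$. Theorem 8 of Borwein (1981), which extends results of Ursescu (1975) and Robinson (1976), asserts that $H$ is open throughout $\operatorname{core}R(H)$ in two situations:

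- $X$ and $Y$ are complete metrizable, and the graph is *CS-closed* (it contains the sums of its convergent convex series);
- $X$ is Fréchet, $Y$ is barreled, and the graph is closed.

Equivalently, the feasible set is lower semi-continuous (LSC) in $y$ on the core.

More is known for a continuous linear surjection between Fréchet spaces. By the theorem of Bartle and Graves (1952), in the form due to Michael (1956), it is topologically the projection of $Y\times\ker H$ onto $Y$. One takes a continuous right inverse and translates the kernel along it. For a convex relation the feasible sets change shape, so this device is not available. We show that the conclusion nevertheless holds.

### 1.2 Some Conventions

Vector spaces are real and separated. A *Fréchet space* is complete, metrizable and locally convex. We give it an F-norm $|\cdot|$ with convex balanced balls.

A set $E\subset\Omega\times X$ has *fibres* $E_y=\{x\mid (y,x)\in E\}$, and is LSC if $y\mapsto E_y$ is. A map is *over* $\Omega$ if it preserves the first coordinate. We call $E$ *trivial* if it is homeomorphic over $\Omega$ to a product $\Omega\times T$. For metrizable $\Omega$, we call $E$ *proper* if every sequence in $E$ whose first coordinates converge has a subsequence converging in $E$.

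We use Dugundji's extension theorem freely, and also the fact that a locally bounded function on a metrizable space has a continuous majorant. We need three further results.

**(M)** An LSC relation from a metrizable space to a Fréchet space, with non-empty closed convex values, has a continuous selection (Michael (1956)).

**(T)** Every infinite dimensional Fréchet space of density $\kappa$ is homeomorphic to $\ell_2(\kappa)$ (Toruńczyk (1981; 1985)). So is the closed unit ball of $\ell_2(\kappa)$ (Klee (1953)).

**(Z)** For infinite $\kappa$, every homeomorphism between Z-sets of $\ell_2(\kappa)$ extends to a homeomorphism of $\ell_2(\kappa)$ (Anderson (1967), Chapman (1971)). A closed set is a *Z-set* if the identity is approximable, with respect to every open cover, by maps missing it.

### 1.3 The Main Result

**THEOREM 1:** *Let $X$ be a Fréchet space, and let $Y$ be either barreled or complete metrizable. Let $H:X\to Y$ be a relation with closed convex graph. Put $\Omega=\operatorname{core}R(H)$, let $y_0\in\Omega$, and put $D=H^{-1}(y_0)$. Then $\Omega$ is open, and there are homeomorphisms $h_y:D\to H^{-1}(y)$ for $y\in\Omega$, with $h_{y_0}$ the identity, such that*

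$$(y,x)\mapsto(y,h_y(x))\tag{1.2}$$

*is a homeomorphism of $\Omega\times D$ onto $\{(y,x)\mid y\in\Omega,\ y\in H(x)\}$.*

Projections of products are open. Theorem 1 therefore strengthens part (c) of Borwein's Theorem 8 under the same hypotheses, and likewise part (b) on passing to $H^{-1}$. It strengthens part (a) when the graph is closed and $X$ is locally convex. Section 3.2 shows that neither of these two restrictions can be dropped.

Later work on the open mapping theorem has weakened its hypotheses (see Zălinescu (2002)) or has produced continuous selections (Borwein and Dontchev (2003)). For compact feasible sets in $\mathbb R^n$ defined by smooth constraints, stability up to homeomorphism is due to Guddat, Jongen and Rückmann (1986).

Closed convex sets in Fréchet spaces were classified topologically by Keller (1931), Klee (1955a), Dobrowolski and Toruńczyk (1981), and Banakh and Cauty (2011). Their classification identifies each fibre separately, but gives no continuity in $y$. This is a real gap: Toruńczyk and West (1989) show that a fibration with Hilbert cube fibres need not be locally trivial. I know of no earlier form of Theorem 1 for general closed convex relations, even between Hilbert spaces.

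Section 1.5 is Keller's argument with a parameter. Sections 2.1, 2.2 and 2.5 adapt the method of Toruńczyk (1974; 1981; 1985), together with Bing's shrinking criterion and Klee's graph trick. We prove them for an arbitrary metrizable base and arbitrary density. The main new work is the general position argument of Sections 2.3 and 2.4. Perturbation along escaping rays, used there, also occurs in Banakh and Cauty (2011).

### 1.4 A Reduction

Translate so that $y_0=0\in H(0)$, and write $\Phi=H^{-1}$. By Borwein's Theorem 8, $\Omega$ is open and $\Phi$ is LSC on $\Omega$. It suffices to prove triviality, since $h_0$ can be normalized afterwards.

We may assume $Y$ metrizable. Let $(U_n)$ be a base of absolutely convex neighbourhoods of zero in $X$. The sets $H(U_n)\cap-H(U_n)$ are absolutely convex neighbourhoods of zero in $Y$. Let $Y_0$ be the common kernel of their gauges. The closed convex set $\operatorname{Gr}H$ contains $\{0\}\times Y_0$, and so is invariant under it.

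Give $Y/Y_0$ the topology defined by these gauges. The induced relation is open at $(0,0)$, hence throughout the core of its range (Borwein (1981), Proposition 2). A trivialization over $\Omega/Y_0$ pulls back to $\Omega$. From now on we use only that $\Phi$ has convex graph and closed values, and is LSC on the metrizable open convex set $\Omega$.

Let $s$ be a continuous selection of $\Phi$ on $\Omega$. We claim that $\operatorname{dist}(x,\Phi(y))$ is continuous on $\Omega\times X$. It is 1-Lipschitz in $x$ and upper semi-continuous in $y$. Let $y_k\to y$, $x_k\in\Phi(y_k)$ and $0<\theta<1$, and put $y_k'=y+(1-\theta)(y-y_k)/\theta$. For large $k$ we have $(1-\theta)x_k+\theta s(y_k')\in\Phi(y)$, so

$$\operatorname{dist}(x,\Phi(y))\le |x_k-x|+|\theta(s(y'_k)-x)|.$$

Letting $k\to\infty$ and then $\theta\to0$ gives lower semi-continuity. In particular the graph is closed over $\Omega$.

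Let $g$ be the gauge of $\Omega$, and put $\lambda=(1-g(y))/2$ and $\mu=1/(2+g(-y))$. The points $y/(1-\lambda)$ and $-\mu y/(1-\mu)$ lie in $\Omega$. Convexity gives

$$\lambda D+(1-\lambda)s\Big(\frac y{1-\lambda}\Big)\subset\Phi(y),\qquad \mu\Phi(y)+(1-\mu)s\Big(\frac{-\mu y}{1-\mu}\Big)\subset D.$$

Translate $\Phi(y)$ by $-(1-\lambda)s(y/(1-\lambda))$ and divide by $\lambda$. This carries the graph, by a homeomorphism over $\Omega$, to a closed LSC set $E\subset\Omega\times X$ with convex fibres such that

$$0\in D\subset E_y\subset b(y)+c(y)D,\tag{1.3}$$

where $b$ and $c>0$ are continuous. It follows that $E_y\subset\operatorname{span}D$, so we replace $X$ by the closed span of $D$. The function $\operatorname{dist}(x,\lambda(y)E_y)$ is continuous. We must show that $E$ is trivial.

### 1.5 The Locally Compact Case

**LEMMA 2:** *Let $\Omega$ be metrizable, and let $K\subset\Omega\times X$ be proper and LSC with convex fibres. Suppose that $K_*\subset K_y\subset\operatorname{aff}K_*$ for all $y$, where $K_*$ is a fixed non-empty compact convex set. Then $K$ is trivial. If a point $x^*\in K_*$ is the unique maximizer of a fixed $f\in X^*$ on every $K_y$, then $K\setminus(\Omega\times\{x^*\})$ is also trivial.*

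PROOF: Assume $K_*$ is not a point. Take a dense sequence $(d_i)$ in $K_*$ and translate so that $\sum2^{-i}d_i=0$. A continuous functional which does not vanish on $L=\operatorname{span}K_*$ then takes both signs on $K_*$.

Choose a finite or infinite sequence $(f_n)$ in $X^*$ which is linearly independent on $L$ and separates its points. For the second assertion take $f_1=f$, and arrange $f_n(x^*)=0$ for $n>1$ by subtracting multiples of $f$. The coordinates $2^{-n}f_n(x)/\max_{K_y}|f_n|$ embed $K$ in $\Omega\times\ell_2$. The projection of each fibre on the first $n$ coordinates is then a neighbourhood of zero.

The map $x\mapsto x/(1+\|x\|)$ carries $K_y$ onto

$$K'_y=\{z\mid p_y(z)+\|z\|\le1\},$$

where $p_y$ is the gauge of $K_y$. By strict convexity of the norm, the midpoint of two distinct points of $K'_y$ satisfies $p_y+\|\cdot\|<1$. Let $K_y^n\subset\mathbb R^n$ be the projection of $K'_y$. It follows that exactly one point of $K'_y$ lies over each boundary point of $K^n_y$.

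For $u\in K^n_y$ write

$$\{t\mid(u,t)\in K_y^{n+1}\}=[\alpha(y,u),\beta(y,u)].$$

This interval degenerates exactly when $u$ is a boundary point. Properness makes $\beta$ upper and $\alpha$ lower semi-continuous, so both are continuous where they agree. They are continuous elsewhere because $\{(y,v)\mid v\in\operatorname{int}K_y^{n+1}\}$ is open, by lower semi-continuity and convexity.

Fix $y_1\in\Omega$ and map $K_y^n$ to $K^n_{y_1}$ inductively, sending each interval increasingly and affinely onto the corresponding interval. These maps preserve boundaries, and they and their inverses are jointly continuous. By properness $K'$ is the inverse limit of the $K^n$, so $K'$ is trivial. Finally, $x^*$ corresponds to the point over the right endpoint of $K_y^1$, and this point is preserved. □

Suppose now that $D$ is locally compact. By (1.3), all the $E_y$ have the same recession cone as $D$. Its lineality space is finite dimensional and splits off as a direct factor, so we may assume that $D$ contains no line. If $D$ is compact, Lemma 2 applies to $E$.

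Otherwise the recession cone is non-zero, pointed and locally compact. Some $f\in X^*$ is positive on its non-zero elements (Klee (1955b)). The sets $D\cap\{f\le t\}$ are locally compact with zero recession cone, and so are compact. Hence $E\cap\{f\le t\}$ is proper.

Take a recession direction $e$ with $f(e)=1$, and write $x=(t,w)$ with $t=f(x)$ and $w=x-te$. The slices $C_y(t)=\{w\mid(t,w)\in E_y\}$ increase with $t$, and contain $0$ when $t\ge0$. They are LSC in $(y,t)$ for $t\ge1$, since the level of a point can be adjusted by adding a multiple of $e$ or by contracting towards $0$. The same two operations show that the slice of $D$ at level 1 spans $\ker f\cap\operatorname{span}D$.

Lemma 2 therefore trivializes the slices over $\Omega\times[1,\infty)$. Compressing $[1,\infty)$ to $[1,2)$ shows that $E$ is homeomorphic over $\Omega$ to $E\cap\{t<2\}$.

Put $\theta(t)=\min(1,2-t)$ and

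$$K_y=\{(t,\theta(t)w)\mid(t,w)\in E_y,\ t\le2\}.$$

We check that $K_y$ is convex. Its part with $t\le1$ clearly is. On $[0,2]$, a convex combination of $\theta(t)C_y(t)$ and $\theta(t')C_y(t')$ lies in $\bar\theta C_y(t^*)$, where $\bar\theta\le\theta(\bar t)$, $t^*\le\bar t$, and $\bar t$ is the same combination of $t$ and $t'$. This is because $\theta$ is concave and non-increasing. So the part with $0\le t\le2$ is convex too. The support functions of the slices are thus concave in $t$ on two overlapping intervals, hence on their union.

The set $K$ is proper and LSC. Let $K_*$ be obtained from $D$ by the same construction. It contains $D\cap\{t\le1\}$, which spans $\operatorname{span}D$. Apply Lemma 2 with $x^*=2e$. Since $E\cap\{t<2\}$ is homeomorphic over $\Omega$ to $K\setminus(\Omega\times\{x^*\})$, the set $E$ is trivial.

## 2. THE CASE WITHOUT LOCAL COMPACTNESS

Now $D\cap U$ is precompact for no neighbourhood $U$ of zero. Let $\kappa$ be the density of $X$, and let $F=\ell_2(\kappa)$, with closed unit ball $B$ and unit sphere $S$. We show that $E\times B$ is trivial, and then that it is homeomorphic to $E$ over $\Omega$.

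### 2.1 Approximation

A *space* is a closed subset of the product of $\Omega$ with a Fréchet space, carrying the sum metric $d$. Maps between spaces are continuous and over $\Omega$.

A compatible metric $\rho\ge d$ is called *admissible*, and we write $\rho(f,g)=\sup_z\rho(fz,gz)$. A map $f$ is *approximable* by a class of maps if, for each admissible $\rho$, the class contains a $g$ with $\rho(f,g)\le1$. Two facts allow us to change the description of closeness.

(i) Every open cover is refined by the balls of radius 3 of some admissible metric. Take $d(a,a')+3\sum|\varphi_i(a)-\varphi_i(a')|$, where $(\varphi_i)$ is a locally finite partition of unity subordinate to a star refinement.

(ii) For each admissible $\rho$ there is a *control function*, that is, a $\frac12$-Lipschitz function $\varepsilon$ with values in $(0,1]$, such that $d(a,a')\le\varepsilon(a)$ implies $\rho(a,a')\le1$. Take half the supremum of the $r\le1$ for which the open $d$-ball of radius $r$ about $a$ has $\rho$-diameter at most 1.

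Thus closeness may equally be expressed by $d(fz,gz)\le\varepsilon(fz)$. This condition is preserved under convex combinations of maps $g$ into $E$. It also implies that $\varepsilon(fz_n)$ stays away from zero whenever $gz_n$ converges.

A property of maps is *stable* if each $f$ having it admits an admissible $\rho$ such that all $g$ with $\rho(f,g)\le1$ have it. By (i), the following properties are stable:

- the closure of the image misses a given closed set;
- the images of two given sets have disjoint closures;
- the images of a given family form a locally finite family;
- the map is *$\eta$-fine* for a given metric on its domain, meaning that every point of the target has a neighbourhood whose preimage has diameter at most $\eta$.

A map which is $1/n$-fine for $d$ for every $n$ is a closed embedding.

**LEMMA 3:** *Let $\mathcal F$ be a family of maps and let $P_1,P_2,\dots$ be stable properties. Suppose that, for each $n$, every member of $\mathcal F$ is approximable by members having $P_n$. Then every member is approximable by uniform limits of members, these limits having all the $P_n$.*

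PROOF: Given $f_0\in\mathcal F$ and $\rho_0$, choose successively $f_n\in\mathcal F$ having $P_n$ with $\rho_{n-1}(f_n,f_{n-1})\le2^{-n}$, and $\rho_n\ge\rho_{n-1}$ witnessing stability at $f_n$. The fibres are complete, so $f_n$ converges uniformly. Its limit $g$ satisfies $\rho_n(g,f_n)\le1$ for all $n\ge0$. □

**LEMMA 4:** *Let $\pi:M\to N$ be a surjective map of spaces, and let $\mathcal G$ be a group of homeomorphisms of $M$ over $\Omega$. Suppose that for all admissible $\rho_M,\rho_N$ there is $h\in\mathcal G$ such that $\rho_N(\pi h,\pi)\le1$ and $\pi h$ is 1-fine for $\rho_M$. Then $\pi$ is approximable by homeomorphisms which are uniform limits of maps $\pi h$ with $h\in\mathcal G$.*

PROOF: Given $g\in\mathcal G$, use $\rho_M=d+n\,d(g^{-1}\cdot,g^{-1}\cdot)$. The resulting maps $\pi hg$ approximate $\pi g$ and are $1/n$-fine for $d$. Lemma 3 gives closed embeddings. Being uniform limits of surjections, they have dense image. □

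### 2.2 Adding a Hilbert Factor

**LEMMA 5:** *$E\times F$ is homeomorphic over $\Omega$ to $\Omega\times F$.*

PROOF: We may replace $E_y$ by $A_y=\lambda(y)E_y$, for which $\delta(y,x)=\operatorname{dist}(x,A_y)$ is continuous. Apply (M) to the closure of $\{a\in A_y\mid|a-x|<2\delta(y,x)\}$, taken to be $\{x\}$ when $\delta(y,x)=0$. We obtain a continuous $r(y,x)\in A_y$ with $|r(y,x)-x|\le2\delta(y,x)$.

Let $\Lambda$ be the space of sequences $(t_n)_{n\ge0}$ in $X$ with $2^n|t_n|\to0$, under the F-norm $\sup2^n|t_n|$. It is a Fréchet space of density $\kappa$, so it is homeomorphic to $F$. For $a\in A_y$ and $(s_n)\in\Lambda$ put

$$x_n=a+s_n,\qquad t_0=x_0,\qquad t_{n+1}=x_{n+1}-r(y,x_n).\tag{2.1}$$

Then $|t_{n+1}|\le|s_{n+1}|+3|s_n|$, so $(t_n)\in\Lambda$.

Conversely, $y$ and $(t_n)\in\Lambda$ determine $(x_n)$ recursively. For $n\ge1$ we have $\delta(y,x_n)\le|t_n|$ and $|x_{n+1}-x_n|\le|t_{n+1}|+2|t_n|$. Hence $x_n$ tends to some $a\in A_y$, and $|x_n-a|\le3\sum_{m\ge n}|t_m|$.

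So (2.1) defines a bijection $A\times\Lambda\to\Omega\times\Lambda$. Convergence in $\Lambda$ means coordinatewise convergence with uniformly small tails, and the estimates give continuity in both directions. □

### 2.3 Equivariant Coordinates

Sections 2.3 and 2.4 use only that $\Omega$ is metrizable and that $E$ is closed and LSC, with convex fibres containing $D$.

If $\kappa$ is countable, put $X_0=0$ and $X_1=X$. Otherwise we construct closed subspaces $X_\gamma$ for $\gamma\le\kappa$, starting from $X_0=0$ and taking closed unions at limit ordinals. We require that for $\alpha<\kappa$ the space $V_\alpha=X_{\alpha+1}/X_\alpha$ be separable, and that

$$\text{the image of }D\cap U\cap X_{\alpha+1}\text{ in }V_\alpha\text{ is not precompact, for each neighbourhood }U\text{ of }0.\tag{2.2}$$

This is possible. Since $X_\alpha$ has density less than $\kappa$, the quotient $X/X_\alpha$ is not separable. Since $D\cap U$ has dense span, its image there is not precompact. We adjoin countably many points witnessing this for each $U$ in a countable base. In the countable case (2.2) holds for $\alpha=0$.

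Write $|x|_\gamma=\operatorname{dist}(x,X_\gamma)$, and give $[0,\kappa]$ its order topology. The next lemma provides Bartle–Graves sections for all the quotients $X/X_\gamma$ at once.

**LEMMA 6:** *For uncountable $\kappa$ there is a continuous $s:[0,\kappa]\times X\to X$ such that $s(\gamma,x)\in x+X_\gamma$, and $s(\gamma,x+u)=s(\gamma,x)$ for $u\in X_\gamma$.*

PROOF: Fix $\eta>0$ and a dense family $(d_i)_{i<\kappa}$ in $X$. For $i,\gamma\le\kappa$ put

$$g(i,\gamma,x)=\min\{\eta,\ \inf_{j<i}|x-d_j|_\gamma\}.$$

This is 1-Lipschitz in $x$ and non-increasing in $i$ and $\gamma$. It is also continuous in $(i,\gamma)$. Indeed, the infimum is nearly attained using some $j<i$ and a vector of some $X_{\gamma'}$, with $\gamma'<\gamma$ if $\gamma$ is a limit. This controls $g$ on $(j,i]\times[\gamma',\gamma]$.

By compactness, $(\gamma,x)\mapsto g(\cdot,\gamma,x)$ is continuous into $C[0,\kappa]$. The jumps

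$$\lambda_i=g(i,\gamma,x)-g(i+1,\gamma,x)$$

therefore define a continuous map into $c_0(\kappa)$. It never vanishes, because $g$ falls from $\eta$ to $0$. Normalizing the functions $(\lambda_i-\frac12\|\lambda\|_\infty)^+$ gives a locally finite partition of unity $\psi_i(\gamma,x)$. It is invariant under translation of $x$ by $X_\gamma$, and $\psi_i>0$ implies $|x-d_i|_\gamma<\eta$.

For each $i$ choose a locally constant function $d_i(\gamma)\in d_i+X_\gamma$ with $|d_i(\gamma)|\le|d_i|_\gamma+\eta$. As above, a single vector serves on a clopen neighbourhood of each $\gamma$, and finitely many such neighbourhoods cover $[0,\kappa]$. The continuous invariant map $s_\eta=\sum\psi_id_i(\gamma)$ satisfies

$$|x-s_\eta(\gamma,x)|_\gamma\le\eta,\qquad|s_\eta(\gamma,x)|\le|x|_\gamma+2\eta.$$

Put $x_0=x$ and $x_{n+1}=x_n-s_{2^{-n}}(\gamma,x_n)$. The series $\sum s_{2^{-n}}(\gamma,x_n)$ converges uniformly and defines $s$. □

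Let $\xi_\alpha(x)\in V_\alpha$ be the class of $x-s(\alpha+1,x)$. In the countable case let $\xi_0$ be the identity. Then

$$\xi_\alpha(x+u)=\xi_\alpha(x)+[u]\qquad(u\in X_{\alpha+1}),\tag{2.3}$$

$$|\xi_{\alpha_n}(x_n)|_{\alpha_n}\to0\quad\text{if }x_n\text{ converges and the }\alpha_n\text{ are distinct}.\tag{2.4}$$

For (2.4), note that $|\xi_\alpha(x)|_\alpha\le|s(\alpha,x)-s(\alpha+1,x)|$. Every subsequence of $(\alpha_n)$ has an increasing subsequence, along which $\alpha_n$ and $\alpha_n+1$ have the same limit.

**LEMMA 7:** *Fix $\alpha$ satisfying (2.2). Let $Z$ be metrizable, and let $x:Z\to X$, $\delta,\varepsilon:Z\to(0,1]$ and $t:Z\to[1,\infty)$ be continuous. There is a continuous $u:Z\to D\cap X_{\alpha+1}$ with $|u|\le\varepsilon$ such that $b=x+\delta u$ has the following properties.*

*(a) $\xi_\alpha(b)$ never vanishes.*

*(b) $t(z_n)$ is bounded whenever $b(z_n)$ converges and $\delta(z_n),\varepsilon(z_n)$ stay away from zero.*

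PROOF: Let $(v_i)$ be dense in $V_\alpha$, with $v_1=0$. We first show that a non-precompact convex set $A\subset V_\alpha$ contains a polygonal ray $\ell(\tau)$, $\tau\ge1$, with this property: for some continuous seminorm $\nu$, the $\nu$-distance of $\ell(\tau)$ from any given compact set is eventually at least 5.

If $A$ is unbounded, join points along which some continuous functional tends to $+\infty$. If $A$ is bounded, choose $\nu$ and $0<\eta<1$ such that $\nu\le1$ on $A-A$ and $A$ has points at distance greater than $\eta$ from any compact set. Choose $d_{m+1}\in A$ at distance greater than $\eta$ from $v_1,\dots,v_{m+1}$ and from all the points

$$d_m+(v_i-d_m)/\theta\qquad(i\le m,\ \eta/2\le\theta\le1).$$

Then $d_m+\theta(d_{m+1}-d_m)$ is at distance at least $\eta^2/2$ from $v_1,\dots,v_m$ for every $\theta\in[0,1]$; treat $\theta\le\eta/2$ and $\theta\ge\eta/2$ separately. Join the $d_m$ and rescale $\nu$.

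Using (2.2) and lifting vertices, choose inductively rays $\ell_j$ in $D\cap X_{\alpha+1}$ and seminorms $\nu_j$ such that $[\ell_j]$ has this property for $\nu_j$, while $|\ell_j|\le2^{-j}$ and $\nu_{j-1}[\ell_j]\le1$. Let $(\varphi_j)$ be a partition of unity on $Z$ subordinate to the sets $\{2^{-j}<\varepsilon<2^{2-j}\}$. At each point at most two of the $\varphi_j$ are non-zero, and these are consecutive.

Choose inductively continuous $\tau_j:Z\to[1,\infty)$ so that, with $u_j=\ell_j(\tau_j)$, the class $[u_j(z)]$ is at $\nu_j$-distance at least 4 from

$$\Big\{\theta\Big(\frac{v_i-\xi_\alpha(x)}{\delta}-\varphi_{j-1}[u_{j-1}]\Big)\ \Big|\ i\le t,\ 1\le\theta\le2\Big\}.$$

Here all functions are evaluated at $z$, and $\varphi_0=0$. Locally in $z$ these sets stay within distance 1 of one compact set, so $\tau_j$ need only majorize a locally bounded function.

Put $u=\sum\varphi_ju_j$. Wherever $\varphi_j\ge\frac12$, (2.3) gives

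$$\nu_j(\xi_\alpha(b)-v_i)\ge\delta(4\varphi_j-1)\ge\delta\qquad(i\le t).\tag{2.5}$$

Taking $i=1$ proves (a). In (b) only finitely many $j$ occur. If $t(z_n)$ were unbounded, (2.5) would keep $\xi_\alpha(\lim b(z_n))$ at a fixed positive $\nu_j$-distance from every $v_i$, for some $j$. This contradicts density. □

### 2.4 General Position

**LEMMA 8:** *Let $\rho$ be admissible on $E$.*

*(a) There is a map $b:E\times[1,\infty)\to E$ with $\rho(b(a,t),a)\le1$, such that $t_n$ is bounded whenever $b(a_n,t_n)$ converges.*

*(b) There are maps $e_\alpha:E\to E$, $1\le\alpha<\kappa$, with $\rho(e_\alpha,\mathrm{id})\le1$, whose images form a locally finite family.*

PROOF: Choose a continuous $\delta:E\to(0,\frac14]$ so small that $\sigma(y,x)=(y,(1-2\delta)x)$ satisfies $\rho(\sigma,\mathrm{id})\le\frac12$. If $\sigma a_n$ converges, then $a_n$ has a convergent subsequence. Hence $1/\delta$ is bounded on the $\sigma$-preimage of some neighbourhood of each point.

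By (i) and (ii) of Section 2.1, there is a control function $\varepsilon$ with two properties. First, $d(a',\sigma a)\le\varepsilon(\sigma a)$ implies $\rho(a',\sigma a)\le\frac12$. Second, if $d(a_n',\sigma a_n)\le\varepsilon(\sigma a_n)$ and $a'_n$ converges, then $\delta(a_n)$ and $\varepsilon(\sigma a_n)$ stay away from zero.

We always apply Lemma 7 with this $\delta$ and the bound $\frac12\varepsilon\circ\sigma$. Note that $(1-2\delta)x+\delta u+\delta u'\in E_y$ for $x\in E_y$ and $u,u'\in D$.

Lemma 7 with $\alpha=0$ gives $b=\sigma+\delta u$ as required in (a). For countable $\kappa$, take $e_n=b(\cdot,n)$ in (b).

For uncountable $\kappa$, first use Lemma 7(a) for each $\alpha\ge1$ to obtain $b_\alpha=\sigma+\delta u_\alpha$ with $\xi_\alpha(b_\alpha)\ne0$. Then apply Lemma 7 with index $0$ on the disjoint sum of copies of $E$, taking

$$t(a,\alpha)=\max\{1,\ 1/|\xi_\alpha(b_\alpha a)|_\alpha\}.$$

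This gives $e_\alpha=b_\alpha+\delta u(\cdot,\alpha)$. Since $u\in X_1\subset X_\alpha$, we have $\xi_\alpha(e_\alpha)=\xi_\alpha(b_\alpha)$. If $e_{\alpha_n}a_n$ converges, then $t(a_n,\alpha_n)$ is bounded. By (2.4), only finitely many $\alpha_n$ are distinct. □

A map $g$ is *perfect* if $z_n$ has a convergent subsequence whenever $gz_n$ converges.

**LEMMA 9:** *Let $Z\subset\Omega\times X'$ be a space, where $X'$ has density at most $\kappa$. Every map $f:Z\to E$ is approximable by perfect maps.*

PROOF: Let $(Z_\alpha)$ be a discrete family of at most $\kappa$ closed subsets of $Z$. Take Urysohn functions $\chi_\alpha$ equal to 1 on $Z_\alpha$, with discrete supports. The maps $f+\sum\chi_\alpha(e_\alpha f-f)$, with $e_\alpha$ from Lemma 8(b), approximate $f$ and send $(Z_\alpha)$ to a locally finite family. By Lemma 3, one approximating map $g$ does this for any countably many such families.

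For each $n$, take a locally finite closed cover of $X'$ of mesh $1/n$, partitioned into discrete families $\mathcal A_{n,m}$. Choose a continuous $w_n$ with $w_n\ge m$ on $\bigcup\mathcal A_{n,m}$. Use the preimages in $Z$ of all the $\mathcal A_{n,m}$, and of the two families of sets $\{i\le w_n\le i+1\}$ with $i$ even and with $i$ odd.

If $gz_k$ converges, then $(z_k)$ meets only finitely many members of each family. So each $w_n$ is bounded along it, and its $X'$-coordinates form a totally bounded set. Its $\Omega$-coordinates converge. □

Call a subset of $E$ *thin* if it is the union of a locally finite family of proper sets. Thin sets are closed.

**LEMMA 10:** *If $L$ is thin, every map into $E$ is approximable by maps whose images have closures disjoint from $L$.*

PROOF: It suffices to treat the identity. Write $L=\bigcup L_i$ as in the definition, and take $\rho$ so large that each ball of radius 3 meets only finitely many $L_i$. With $b$ from Lemma 8(a), the closed sets $C_m=\operatorname{cl}b(E\times[m,\infty))$ decrease to the empty set. Let $m(l)$ be the least integer $m$ with $l\notin C_m$.

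Since $L_i$ is proper, there is a continuous $m_i$ on $\Omega$ with $m_i(y)\ge m(l)+1$ for all $l\in L_i$ over $y$. Choose a continuous $t\ge1$ on $E$ with $t(a)\ge m_i(y)$ whenever $a$ lies over $y$ and $\rho(a,L_i)<2$.

Put $e(a)=b(a,t(a))$. If $ea_n\to l\in L_i$, then eventually $t(a_n)\ge m(l)$. This gives $l\in C_{m(l)}$, which is absurd. □

**LEMMA 11:** *There is a countable union $\Sigma$ of thin sets such that the identity of $E$ is approximable by maps $e$ with $\operatorname{cl}e(E)\subset\Sigma$.*

PROOF: We first allow $\Sigma$ to depend on $e$. There are continuous selections $s_i$, $i<\kappa$, whose values are dense in every $E_y$. To find them, take a base of $\kappa$ convex open sets $U$, and write $\{y\mid E_y\cap U\ne\emptyset\}$ as a countable union of closed sets. For each of these closed sets, apply (M) to the relation equal to $\operatorname{cl}(E_y\cap U)$ on it and to $E_y$ elsewhere.

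Let $K$ be the space of triples $(y,\lambda,t)\in\Omega\times F\times[1,\infty)$ such that $\lambda\ge0$, $\max\lambda_i=1$, and at most $t$ coordinates of $\lambda$ are non-zero. Define $r:K\to E$ by

$$r(y,\lambda,t)=\Big(y,\ \frac{\sum(\lambda_i-\frac12)^+s_i(y)}{\sum(\lambda_i-\frac12)^+}\Big).$$

Given a control function $\varepsilon$, take a locally finite partition of unity $\psi=(\psi_i)$ on $E$ subordinate to the sets $\{|s_i(y)-x|<\varepsilon(y,x)\}$. Let $N$ be a continuous majorant of the number of non-zero $\psi_i$. Then $c=(y,\psi/\max\psi,N)$ maps $E$ into $K$, and $rc$ is within $\varepsilon$ of the identity.

Approximate $r$ by a perfect map $g$, and put $e=gc$. The set $g(K)$ is closed. Let $K_n\subset K$ be defined by requiring $t\le n$ and all non-zero $\lambda_i\ge1/n$. Sorted by the support of $\lambda$, it is a discrete union of products of $\Omega$ with compact sets. Hence $g(K_n)$ is thin, and $\operatorname{cl}e(E)\subset\bigcup g(K_n)$.

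Now apply this to $E\times[1,\infty)$ over the base $\Omega\times[1,\infty)$. We obtain $h:E\times[1,\infty)\to E$ with $d(h(a,t),a)\le1/t$, such that the closure of the set of pairs $(h(a,t),t)$ lies in a countable union of thin sets $L_k$. The projections into $E$ of the sets $L_k\cap\{t\le n\}$ are thin. Let $\Sigma$ be their union.

For any control function $\varepsilon$, put $e(a)=h(a,1/\varepsilon(a))$. If $ea_n$ converges, then $1/\varepsilon(a_n)$ is bounded, so the limit lies in $\Sigma$. □

Call a closed set $A\subset E$ *avoidable* if the identity is approximable by maps $e$ with $A\cap\operatorname{cl}e(E)=\emptyset$.

**PROPOSITION 12:** *For $Z$ as in Lemma 9, every map $f:Z\to E$ is approximable by closed embeddings with avoidable image.*

PROOF: By Lemmas 3, 10 and 11, there are maps $e,e'$ arbitrarily near the identity with $\operatorname{cl}e(E)\subset\Sigma$ and $\Sigma\cap\operatorname{cl}e'(E)=\emptyset$. Let $P,Q\subset Z$ be disjoint closed sets with Urysohn function $\chi$. The maps $(1-\chi)ef+\chi e'f$ approximate $f$, and send $P$ and $Q$ to sets with disjoint closures. By Lemma 3 this can be done for countably many pairs at once.

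We next approximate $f$ by $4\eta$-fine maps, for a given $\eta>0$. We may assume $f$ perfect. There are discrete families $\mathcal W_m$ of closed subsets of $E$, whose interiors together cover $E$, such that each $f^{-1}(W)$ is covered by finitely many $\eta$-balls, with centres $c_k(W)$. Put

$$P_{m,k}=\bigcup_{W\in\mathcal W_m}\{z\in f^{-1}(W)\mid d(z,c_k(W))\le\eta\},$$

omitting those $W$ which have no $k$-th centre. Define $Q_{m,k}$ in the same way with $d(z,c_k(W))\ge2\eta$.

Let $g$ separate all these pairs, and let $\rho(f,g)\le1$, where $\rho$ is so large that each ball of radius 3 lies in some $W$. Suppose $gz_n$ and $gz'_n$ have the same limit. Then $fz_n$ and $fz_n'$ eventually lie in one $W\in\mathcal W_m$. Along a subsequence, $z_n\in P_{m,k}$ for a fixed $k$. Eventually $z_n'\notin Q_{m,k}$, and so $d(z_n,z'_n)\le3\eta$ along that subsequence. Thus $g$ is $4\eta$-fine.

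Lemmas 3 and 10 now give approximating closed embeddings whose images miss $\Sigma$. These images are avoidable by Lemma 11. □

### 2.5 Removing the Hilbert Factor

Put $M=E\times B$, and let $p:M\to E$ be the projection.

**LEMMA 13:** *Let $A_0\subset O\subset E$, with $A_0$ closed and $O$ open, and let $\rho$ be admissible. For every map $e:A_0\times S\to E$ sufficiently close to $p$, there is a homeomorphism $h$ of $M$ such that $ph=e$ on $A_0\times S$, $\rho(ph,p)\le1$, and $h$ is the identity on $E\times\{0\}$ and outside $O\times B$.*

PROOF: The set $S\cup\{0\}$ is a Z-set in $B$, and closed subsets of $F\times\{0\}$ are Z-sets in $F\times F$. By (T) and (Z), we may identify $B$ with $F\times F$ so that $S\cup\{0\}\subset F\times\{0\}$. Write points of $M$ as $(a,s,t)$, with $a$ over $y$.

Let $(a,s)\mapsto(y,u(a,s))$ be the homeomorphism of Lemma 5, with inverse $(y,t)\mapsto(\hat a(y,t),\hat s(y,t))$. Define a homeomorphism $k$ of $M$ over $E$ by

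$$k(a,s,t)=(a,\ s-\hat s(y,t'),\ t'),\qquad t'=t+u(a,s).$$

Then $k(a,s,0)=(a,0,u(a,s))$. In the coordinates $(y,u,t)$ on $M$, this point is $(y,c(y,t),t)$, where $t=u(a,s)$ and $c(y,t)=u(\hat a(y,t),0)$.

Choose an open $O_1$ with $A_0\subset O_1\subset\operatorname{cl}O_1\subset O$. Choose a continuous $r>0$ on $E$ such that, for $a,a'$ in the same fibre, $\|u(a',s')-u(a,0)\|\le r(a)$ implies $\rho(a,a')\le\frac12$, and also implies $a'\in O$ if $a\in\operatorname{cl}O_1$.

For $z=(a,s,0)\in A_0\times S$ put

$$\beta(y,u(a,s))=\frac{u(ez,0)-u(a,0)}{r(a)}.$$

The closeness we require of $e$ is that $\|\beta\|\le\frac12$. Put $\beta=0$ at the points corresponding to the original set $E\times\{0\}$, and wherever $\hat a\notin O_1$. Extend $\beta$ continuously to $\Omega\times F$ with the same bound. Set

$$h_0(y,u,t)=\big(y,\ u+(r(\hat a(y,t))-\|u-c(y,t)\|)^+\beta(y,t),\ t\big).$$

The perturbation is $\frac12$-Lipschitz in $u$, so $h_0$ is a homeomorphism. For fixed $(y,t)$ it is supported in, and preserves, the ball of radius $r(\hat a)$ about $c$. The map $h=k^{-1}h_0k$ has the stated properties. □

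**LEMMA 14:** *Let $A\subset E$ be non-empty and avoidable. Put $\varphi=\min(1,d(\cdot,A))$ and $N=\{(a,w)\in E\times F\mid\|w\|\le\varphi(a)\}$. The map $\pi:M\to N$ given by $\pi(a,w)=(a,\varphi(a)w)$ is approximable by homeomorphisms which fix $E\times\{0\}$ pointwise.*

PROOF: We apply Lemma 4 to the group of homeomorphisms fixing $E\times\{0\}$ pointwise. Let $\rho_M,\rho_N$ be given, and put $\eta=1/8$. Choose an open $O\supset A$ over which $\rho_N((a,w),(a,0))\le\eta$. Choose open sets $O_1,O_2$ with

$$A\subset O_2,\qquad\operatorname{cl}O_2\subset O_1,\qquad\operatorname{cl}O_1\subset O.$$

Take an admissible $\rho$ on $E$ which dominates $\rho_M/\eta$ and $\rho_N/\eta$ on the zero section, and satisfies $\rho(O_2,E\setminus O_1)>1$.

Let $e$ be close to the identity with $A\cap\operatorname{cl}e(E)=\emptyset$. Let $h_1$ be given by Lemma 13 for the map $ep$ on $\operatorname{cl}O_1\times S$. Take a closed neighbourhood $W_1$ of $A$ inside $O_2\setminus\operatorname{cl}e(E)$. The closed set $G=(ph_1)^{-1}(W_1)$ lies in $O_1\times B$ and misses $E\times S$.

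Choose a continuous $r_0:E\to(0,1)$ with

$$\rho_M((a,w),(a,0))\le\eta\qquad\text{for }\|w\|\le r_0(a).\tag{2.6}$$

Choose a continuous $\tau:E\times S\to(0,1)$ with $\tau\ge r_0$, with $\tau=r_0$ outside $O\times S$, and with $(a,ts)\notin G$ for $t\ge\tau(a,s)$. Let $R$ be the radial homeomorphism which is the identity for radii up to $r_0/2$, sends $r_0$ to $\tau$, fixes radius 1, and is linear in between.

Put $h=h_1R$. It is the identity outside $O\times B$, and $\rho_N(\pi h,\pi)\le3\eta$. It remains to check that $\pi h$ is 1-fine. Over $E\setminus A$ this is clear, since $\pi$ is a homeomorphism there. Let $a\in A$, and suppose that $phz$ lies in $W_1$ and within $\rho$-distance 1 of $a$. Then $Rz\in G$, so $z=(a',w)$ with $\|w\|<r_0(a')$ and $\rho(a',a)\le2$. Hence $\rho_M(z,(a,0))\le3\eta$. □

**PROPOSITION 15:** *The projection $p:M\to E$ is approximable by homeomorphisms over $\Omega$.*

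PROOF: We verify the hypothesis of Lemma 4 for given $\rho_M,\rho_E$. Put $\eta=1/8$ and $Z_0=E\times S$.

*Step 1.* By Proposition 12, approximate $p|Z_0$ by a closed embedding $v$ with avoidable image $A$. By Lemma 13, $v=ph|Z_0$ for a homeomorphism $h$ with $ph$ close to $p$.

The set $h(Z_0)$ is the graph of a continuous function $A\to B$. Identify $B$ with $F$, preserving $0$, extend this function to $E$, and subtract it. We obtain a homeomorphism $k$ of $M$ with $pk=ph$ and $k\zeta=(v\zeta,0)$ for $\zeta\in Z_0$.

Take a homeomorphism $g$ approximating $\pi$ as in Lemma 14. Let $p_N:N\to E$ be the projection, and put $q=p_Ngk$. Since $p_N\pi=p$, we can make $q$ so close to $p$ that

$$\rho_E(q,p)\le\tfrac12,\qquad\rho_M((qz,0),(pz,0))\le\eta\quad(z\in M).\tag{2.7}$$

We have $q=v$ on $Z_0$. Moreover, for each $\zeta\in Z_0$,

$$\text{the sets }q^{-1}(W),\ W\text{ a neighbourhood of }v\zeta,\text{ form a neighbourhood base at }\zeta.\tag{2.8}$$

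This holds because the corresponding statement holds for $p_N$ at $(v\zeta,0)$.

If homeomorphisms $g'$ approximate $\pi$, then the maps $p\,g'^{-1}gk=p_N\pi g'^{-1}gk$ approximate $q$. Fineness is stable. It therefore suffices to find a homeomorphism $R$ of $M$ with $pR=p$ such that $qR$ is 1-fine for $\rho_M$.

*Step 2.* Take $r_0$ as in (2.6), and let $I=\{(a,w)\mid\|w\|\le r_0(a)\}$. For $\zeta=(a,s)\in Z_0$ and $0\le t\le1$, write

$$[\zeta,t]=\big(a,\ (r_0(a)+t(1-r_0(a)))s\big).$$

Choose a continuous $\theta:Z_0\to(0,\frac12]$ such that $\rho_M([\zeta,t],[\zeta,t'])\le\eta$ whenever $|t-t'|\le8\theta(\zeta)$.

By (2.8), each $v\zeta_0$ has an open neighbourhood $W(\zeta_0)$ whose $q$-preimage consists of points $[\zeta,t]$ with $t>0$ and

$$|1/\theta(\zeta)-1/\theta(\zeta_0)|\le1,\qquad\sup_{t'}\rho_M([\zeta,t'],[\zeta_0,t'])\le\eta.\tag{2.9}$$

Let $O_0$ be the union of the $W(\zeta_0)$. Again by (2.8), choose open sets $O_n\supset A$ with $\operatorname{cl}O_{n+1}\subset O_n$, such that $q[\zeta,t]\in O_{n+1}$ implies $q[\zeta,t']\in O_n$ for all $t'\ge t$.

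Let $\mu=\sum_{n\ge0}\chi_n$, where $\chi_n$ is a Urysohn function equal to 1 on $O_{n+1}$ and to 0 off $O_n$. Then $\mu:E\to[0,\infty]$ is continuous, is infinite on $A$, and vanishes off $O_0$. It satisfies

$$\mu(q[\zeta,t'])\ge\mu(q[\zeta,t])-2\qquad(t'\ge t).\tag{2.10}$$

Put $m(\zeta,u)=\min(1,\theta(\zeta)u)$ and

$$r(\zeta,t)=\theta(\zeta)t+(1-\theta(\zeta))\max_{t'\le t}m(\zeta,\mu(q[\zeta,t'])).$$

This function is continuous, and increases strictly in $t$ from 0 to 1. Hence $R^{-1}[\zeta,t]=[\zeta,r(\zeta,t)]$, together with the identity on $I$, defines a homeomorphism $R$ with $pR=p$. By (2.10),

$$|r(\zeta,t)-m(\zeta,\mu(q[\zeta,t]))|\le3\theta(\zeta).\tag{2.11}$$

*Step 3.* Given $a\in E$, we find a neighbourhood $W$ such that $R^{-1}q^{-1}(W)$ has diameter at most $8\eta=1$.

Suppose $a\notin O_0$. Take $W$ on which $\mu<1$ and $\rho_M((\cdot,0),(a,0))<\eta$. If $qz\in W$, then either $z\in I$, or $z=[\zeta,t]$ with $r(\zeta,t)\le4\theta(\zeta)$. In both cases $R^{-1}z$ is within $2\eta$ of $(pz,0)$. By (2.7) it is within $4\eta$ of $(a,0)$.

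Suppose instead that $a\in W(\zeta_0)$. Put $\theta_0=\theta(\zeta_0)$ and $t_0=m(\zeta_0,\mu(a))$. Take $W\subset W(\zeta_0)$ on which $|m(\zeta_0,\mu)-t_0|<\theta_0$. For $z=[\zeta,t]\in q^{-1}(W)$, (2.9) gives $\theta(\zeta)\le2\theta_0$ and $|m(\zeta,u)-m(\zeta_0,u)|\le\theta_0$ for all $u$. With (2.11) this yields $|r(\zeta,t)-t_0|\le8\theta_0$. Hence $R^{-1}z$ is within $2\eta$ of $[\zeta_0,t_0]$. □

By Proposition 15, (T) and Lemma 5, there are homeomorphisms over $\Omega$

$$E\cong E\times B\cong E\times F\cong\Omega\times F.$$

This completes the proof of Theorem 1. □

## 3. CONSEQUENCES AND LIMITS

### 3.1 Two Corollaries

**COROLLARY 16:** *Let $X$, $Y$ and $H$ be as in Theorem 1, and let $y_0\in R(H)$. The following are equivalent:*

*(a) $y_0\in\operatorname{core}R(H)$;*

*(b) $H$ is open at $y_0$;*

*(c) the graph of $H^{-1}$ is trivial over a neighbourhood of $y_0$.*

*When they hold, (1.1) becomes a program with a fixed feasible set:*

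$$p(y)=\inf\{f(h_y(x))\mid x\in H^{-1}(y_0)\}\qquad(y\in\operatorname{core}R(H)).$$

PROOF: Theorem 1 shows that (a) implies (c) and gives the formula. Plainly (c) implies (b), and (b) implies (a). □

The next result sharpens Corollary 10 of Borwein (1981) for closed sets in Fréchet spaces.

**COROLLARY 17:** *Let $C_1,C_2$ be closed convex sets in a Fréchet space, with $0\in\Omega=\operatorname{core}(C_1+C_2)$. Then $\{(x_1,x_2)\in C_1\times C_2\mid x_1+x_2\in\Omega\}$ is homeomorphic to $\Omega\times(C_1\cap-C_2)$, in such a way that addition becomes the projection onto $\Omega$.*

PROOF: Apply Theorem 1 to the restriction of addition to $C_1\times C_2$. □

### 3.2 The Hypotheses

*Example 1:* Let $X=Y=\mathbb R$. If $\operatorname{Gr}H$ is the closed unit disc, the inverse images degenerate at $y=\pm1$. So the core cannot be replaced by the range.

If $\operatorname{Gr}H$ is the open unit disc together with the point $(1,0)$, it is CS-closed, being convex and finite dimensional. Here $H^{-1}(0)=(-1,1]$, while the other non-empty inverse images are open intervals. So CS-closedness, which suffices for openness, does not suffice for Theorem 1.

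*Example 2:* Local convexity of $X$ cannot be dropped, even for linear maps. Let $0<p<1$, and let $Q:\ell_p\to\ell_2$ be the continuous linear surjection sending the unit vectors $e_n$ to a dense sequence in the unit ball. We show that $Q$ has no continuous right inverse near zero. Whether quotient operators between quasi-Banach spaces always have continuous right inverses is asked in Cabello Sánchez (2021).

Suppose $s$ were such a right inverse. Replacing it by $(s(y)-s(-y))/2$, we may assume it odd. On some sphere $\|y\|=r$ we then have $\sum|s_n(y)|^p\le1$. Choose $\eta>0$ with $\eta^{1-p}<r$ and an integer $k\ge\eta^{-p}$, and put

$$t_n(y)=\operatorname{sgn}(s_n(y))\,(|s_n(y)|-\eta)^+.$$

The vector $t(y)$ has at most $k$ non-zero coordinates. It is non-zero, because $\|s(y)-t(y)\|_1\le\eta^{1-p}<r\le\|s(y)\|_1$.

Define $V:\ell_1\to\mathbb R^k$ by $Ve_n=(1,n^{-1},\dots,n^{1-k})$. Any $k$ of these vectors are linearly independent. Thus $Vt$ is a continuous, odd, nowhere vanishing map from an infinite dimensional sphere into $\mathbb R^k$. This contradicts the Borsuk–Ulam theorem.
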